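\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\mcl}{\mathcal}
\newcommand{\mbf}{\mathbf}
\newcommand{\Ex}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Link-by-Link Proof of the Cut Condition for Multicast with Decentralized Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a directed acyclic graph of noiseless, capacitated links whose nodes observe correlated discrete memoryless sources, and whose clients each want all the observations. The feasibility theorem stated by Milosavljevic, Pawar, El Rouayheb, Gastpar and Ramchandran says that the clients can be served, with vanishing equivocation per symbol, exactly when the capacity of every cut is at least the corresponding conditional entropy. We give a short, self-contained proof. The encoders are chosen one link at a time, and a single potential, common to all clients, grows by at most one bit per link. Beyond the basic rules for entropy, the proof uses only Jensen's inequality and the law of large numbers. It covers any number of clients, real capacities, and cuts that are met with equality.
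\end{abstract}

\section{Introduction}\label{sec:intro}

In multisource multicast, correlated parts of a file are scattered over a network, and several clients must each learn all of it. A standard example shows where the difficulty lies.

Let the file be two independent fair bits $a$ and $b$, held by nodes $m_1$ and $m_2$, respectively. For $i=1,2$, node $m_i$ has a link to client $t_i$ and a link to a relay $m_3$. One link joins $m_3$ to a relay $m_4$, which has a link to each client. All capacities are one bit. Either client alone can be served by routing, but $t_1$ then needs $b$ on the link $(m_3,m_4)$, while $t_2$ needs $a$. Sending $a\oplus b$ serves both. A proof of feasibility must thus find, for each link, one message that suits all clients at once.

Milosavljevic \emph{et al.}~\cite[Theorem~1]{MPEGR12} characterize feasibility by a cut condition. For one client they combine Hoffman's flow theorem, the common base theorem for submodular functions, and multiterminal Slepian--Wolf coding. The passage to several clients is stated there without proof. The single client problem goes back to Han~\cite{Han80} and was revisited by Barros and Servetto~\cite{BS06}. The single source problem was solved by Ahlswede \emph{et al.}~\cite{ACLY00}. Ho \emph{et al.}~\cite{Ho06} treated correlated sources on integer capacity links, using random linear codes, Menger's theorem and an error exponent analysis.

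The closest work, and the simplest complete proof that we know of, is by Han~\cite{Han11}. It also covers ergodic sources and noisy links, which we do not consider. For noiseless links, it enlarges the capacities slightly, restricts to typical source blocks, and classifies competing blocks by the sources at which they differ from the true one. Then, following~\cite{ACLY00}, it runs the whole random network on two blocks, bounds the distribution of the random set of nodes that tell them apart, and takes union bounds over cuts, competitors, error patterns and clients.

The theorem is therefore known, and our contribution is its proof.
\begin{itemize}
\item We replace the analysis of the whole random network by a recursion for one link, inequality~\eqref{eq:step}. Only one function is random at any time. The result is a bound, valid at every block length, on what the clients fail to learn (Lemma~\ref{lm:main}).
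\item We deduce the feasibility theorem (Theorem~\ref{th:main}) by one use of the law of large numbers. The argument has no typical sets, decoders, error events or capacity slack, and it invokes no coding, flow or polyhedral theorem.
\end{itemize}
The proof occupies Sections~\ref{sec:model}--\ref{sec:feasible}. Section~\ref{sec:flow}, which it does not use, recovers the flow and cost formulations.

Several ingredients are borrowed. Inequality~\eqref{eq:hash} is the usual estimate behind Cover's random binning~\cite{Cover75}. Yassaee \emph{et al.}~\cite{YAG13} use Jensen's inequality in place of typicality. Jaggi \emph{et al.}~\cite{Jaggi05} build linear codes link by link, with an invariant based on precomputed flows. Making successive choices against an exponential potential is the method of Erd\H{o}s and Selfridge~\cite{ES73}, and our potential is modeled on the union bound over cuts in~\cite{ACLY00}. What we have not found elsewhere is the recursion~\eqref{eq:step} and the proof built on it.

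\section{System Model and Preliminaries}\label{sec:model}

We use the model of~\cite{MPEGR12}. Let $G=(\mcl V,\mcl E)$ be a finite directed acyclic graph with real capacities $c_e\ge0$. Its nodes are divided into source nodes $\mcl M$ and a nonempty set of clients $\mcl T$, which are sinks. Node $v$ observes $X_v^n$, where the tuple $(X_v)_{v\in\mcl V}$ is discrete, has finite entropy, and is drawn $n$ times independently. For a client, $X_v$ is constant. The file is $W=X_{\mcl M}^n$.

Logarithms are to base two. A set used as a subscript denotes a tuple, as in $X_A=(X_v)_{v\in A}$. A vector evaluated on a set denotes a sum, as in $c(\mcl E)=\sum_{e\in\mcl E}c_e$. We write $\Delta^-A$ for the set of links that enter a node set $A$ from outside.

In a \emph{scheme}, the message $F_e$ on a link $e=(u,v)$ is a function of $X_u^n$ and of the messages entering $u$.

\begin{definition}\label{def:ach}
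A vector $\mbf R=(R_e)_{e\in\mcl E}$ is an \emph{achievable multisource multicast (MM) rate vector} if there are schemes, one for each $n$, such that $H(F_e)/n\to R_e\le c_e$ for every link $e$, and
\begin{align}
H(W\mid F_{\Delta^-\{t\}})=o(n),\quad\forall t\in\mcl T. \label{eq:decode}
\end{align}
\end{definition}

For a client $t$, let $\mcl M_t$ be the set of source nodes with a path to $t$, and let $G_t=(\mcl V_t,\mcl E_t)$ be the subgraph induced on $\mcl V_t=\mcl M_t\cup\{t\}$. As in~\cite{MPEGR12}, we assume throughout that
\begin{align}
H(X_{\mcl M_t})=H(X_{\mcl M}),\quad\forall t\in\mcl T. \label{eq:reach}
\end{align}

\subsection{The Cut Condition}

Let $\Delta_t^+\mcl S$ be the set of links of $G_t$ that leave $\mcl S$. The condition of~\cite{MPEGR12} is that, for all $t\in\mcl T$,
\begin{align}
c(\Delta_t^+\mcl S)\ge H(X_{\mcl S}\mid X_{\mcl M_t\setminus\mcl S}),\quad\forall\mcl S\subseteq\mcl M_t. \label{eq:cond}
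\end{align}
We restate it from the receiving side. Call $A\subseteq\mcl V$ a \emph{cut} if it contains a client. Then the condition is equivalent to
\begin{align}
c(\Delta^-A)\ge H(X_{\mcl M}\mid X_A)\quad\text{for every cut }A. \label{eq:cut}
\end{align}
Indeed, no link enters $\mcl V_t$. Hence, by~\eqref{eq:reach}, inequality~\eqref{eq:cond} is just~\eqref{eq:cut} for $A=\mcl V_t\setminus\mcl S$. These cuts suffice, because replacing a cut $A\ni t$ by $A\cap\mcl V_t$ neither increases the left side of~\eqref{eq:cut} nor decreases the right side.

\section{Link-by-Link Code Construction}\label{sec:code}

Let $p$ be the distribution of $W$, restricted to its support. For a function $Y$ of the file, let $L(Y)$ be the random variable whose value at $W=w$ is
\begin{align}
L(Y)=\sum_{w':\,Y(w')=Y(w)}\frac{p(w')}{p(w)}. \label{eq:list}
\end{align}
This is a weighted count of the files consistent with $Y$. It equals $1/p(W\mid Y)$, so
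\[
\Ex\log L(Y)=H(W\mid Y).
\]
Let $U$ be another function of the file, and let $f$ assign independent uniform $b$-bit strings to the values of $U$. We write $\Ex_f$ for the average over $f$, and keep $\Ex$ for the average over $W$. At every $w$,
\begin{align}
\Ex_f L(Y,f(U))\le 2^{-b}L(Y)+L(Y,U). \label{eq:hash}
\end{align}
To see this, take a file $w'$ in the sum~\eqref{eq:list}. If $U(w')=U(w)$, it is counted in $L(Y,U)$. Otherwise it remains consistent with probability $2^{-b}$.

\begin{lemma}\label{lm:main}
For any integers $b_e\ge0$, there is a scheme that sends $b_e$ bits on each link $e$ and satisfies, for every client $t$,
\[
H(W\mid F_{\Delta^-\{t\}})\le|\mcl E|+\Ex\log\sum_{\text{cuts }A}2^{-b(\Delta^-A)}L(X_A^n).
\]
\end{lemma}

\begin{proof}
Since $G$ is acyclic, we can use the links one at a time, each after all the links entering its tail. At any stage, let $Y_v$ consist of $X_v^n$ and the messages that $v$ has received so far. Let $r(A)$ be the sum of $b_e$ over the \emph{unused} links entering $A$. Put
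\[
\phi(A)=2^{-r(A)}L(Y_A),\qquad\Phi=\sum_{\text{cuts }A}\phi(A).
\]
At the start, $\Phi$ is the sum in the lemma. At the end, $\Phi\ge\phi(\{t\})=L(F_{\Delta^-\{t\}})$ for every client $t$. So it is enough to use each link in a way that raises the potential $\Ex\log\Phi$ by at most one.

Let $e=(u,v)$ be the next link. Send $f(Y_u)$ on it, where $f$ is a random $b_e$-bit map as above, and mark the new quantities with primes. If $e$ does not enter $A$, then $v\notin A$ or $u\in A$. Either way $A$ learns nothing new, and $\phi'(A)=\phi(A)$. If $e$ enters $A$, then
\[
r'(A)=r(A)-b_e\ge r(A\cup\{u\}),
\]
because no unused link enters $u$, and $e$ does not enter $A\cup\{u\}$. Multiplying~\eqref{eq:hash}, for $Y=Y_A$ and $U=Y_u$, by $2^{-r'(A)}$ gives
\begin{align}
\Ex_f\,\phi'(A)\le\phi(A)+\phi(A\cup\{u\}). \label{eq:step}
\end{align}
The cuts $A$ that $e$ enters do not contain $u$, so the cuts $A\cup\{u\}$ are distinct. Summing over all cuts, we get $\Ex_f\Phi'\le2\Phi$ at every $w$. We can therefore fix an $f$ with $\Ex[\Phi'/\Phi]\le2$. For this $f$, Jensen's inequality gives $\Ex\log(\Phi'/\Phi)\le1$.
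\end{proof}

\section{Feasibility of Multisource Multicast}\label{sec:feasible}

It remains to observe that the cut condition makes the initial potential small.

\begin{theorem}\label{th:main}
In the model of Section~\ref{sec:model}, an achievable MM-rate vector exists if and only if~\eqref{eq:cond} holds for every client $t$.
\end{theorem}

\begin{proof}
We work with the equivalent condition~\eqref{eq:cut}.

\emph{Necessity.} This is the usual cut-set bound. Let the cut $A$ contain the client $t$. By induction along a topological order, all messages received in $A$ are functions of $X_A^n$ and $F_{\Delta^-A}$. Hence
\[
H(W\mid X_A^n)\le\sum_{e\in\Delta^-A}H(F_e)+H(W\mid F_{\Delta^-\{t\}}).
\]
The left side is $nH(X_{\mcl M}\mid X_A)$. Divide by $n$ and let $n\to\infty$.

\emph{Sufficiency.} Apply Lemma~\ref{lm:main} with $b_e=\lfloor nc_e\rfloor$. The variable $\log L(X_A^n)$ is a sum of $n$ independent copies of $-\log p(X_{\mcl M}\mid X_A)$. By the law of large numbers in $L^1$, the deviation
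\[
D_A=\bigl|\log L(X_A^n)-nH(X_{\mcl M}\mid X_A)\bigr|
\]
has mean $o(n)$. By~\eqref{eq:cut}, the term of $A$ in the lemma is at most $2^{|\mcl E|+D_A}$, where $|\mcl E|$ accounts for rounding. There are at most $2^{|\mcl V|}$ terms, so for every client $t$,
\[
H(W\mid F_{\Delta^-\{t\}})\le2|\mcl E|+|\mcl V|+\sum_{\text{cuts }A}\Ex D_A=o(n).
\]
Thus~\eqref{eq:decode} holds, and $H(F_e)/n\le c_e$ on every link.

Definition~\ref{def:ach} also asks that the rates converge. Being bounded, they do so along some sequence $n_1<n_2<\cdots$. For general large $n$, take the largest $n_j\le\sqrt n$, run its scheme on $\lfloor n/n_j\rfloor$ consecutive blocks, and ignore the fewer than $\sqrt n$ symbols left over. Entropies add over independent blocks, so the rates now converge and~\eqref{eq:decode} still holds.
\end{proof}

\begin{remark}
In~\cite{Han11} the requirement is vanishing error probability with capacities $c_e+\tau$, for every $\tau>0$. In our model the same recursion shows that~\eqref{eq:cut} suffices for this too. Omit the term $w'=w$ from~\eqref{eq:list}. Then~\eqref{eq:hash} and~\eqref{eq:step} still hold, and a client that guesses the most likely file can err only if the final $\Phi$ is at least one. With independent random maps on all links, the error probability is thus at most $\Ex\min\{1,2^{|\mcl E|}\Phi_0\}$, where $\Phi_0$ is the initial sum. Take $b_e=\lfloor n(c_e+\tau)\rfloor$. By~\eqref{eq:cut}, a cut with no entering link contributes zero to $\Phi_0$, and every other term tends to zero in probability. So the error probability tends to zero.
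\end{remark}

\section{Rate-Flow Region and Linear Communication Cost}\label{sec:flow}

\subsection{The Rate-Flow Region of a Client}

In~\cite[Lemma~1]{MPEGR12}, feasibility for a client is also expressed as the existence of a flow. For completeness we prove that form as well. The argument is the classical one with greedy vectors and level sets (see~\cite{Lovasz83}), and we claim no novelty for it.

Fix a client $t$, and put $g(\mcl S)=H(X_{\mcl S}\mid X_{\mcl M_t\setminus\mcl S})$. The \emph{rate-flow region} $B_t$ consists of the vectors $z\in\mathbb R^{\mcl M_t}$ with $z(\mcl S)\ge g(\mcl S)$ for all $\mcl S\subseteq\mcl M_t$, and with equality for $\mcl S=\mcl M_t$. For a vector $\mbf R$ on $\mcl E_t$, let $\partial\mbf R$ list the net outflows of the nodes of $\mcl M_t$.

\begin{lemma}\label{lm:flow}
Condition~\eqref{eq:cond} holds for $t$ if and only if $\partial\mbf R\in B_t$ for some vector $\mbf R$ on $\mcl E_t$ with $0\le R_e\le c_e$.
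\end{lemma}

\begin{proof}
Given such a vector, $g(\mcl S)\le\partial\mbf R(\mcl S)\le c(\Delta_t^+\mcl S)$.

Conversely, assume~\eqref{eq:cond}. For any ordering of $\mcl M_t$, let $z_v\ge0$ be the entropy of $X_v$ given the earlier sources. By the chain rule, and since conditioning reduces entropy, $z(\mcl S)\ge g(\mcl S)$, with equality on final segments of the ordering. In particular $z\in B_t$.

If no suitable $\mbf R$ exists, the compact convex sets $\{\partial\mbf R:0\le R_e\le c_e\}$ and $B_t$ are disjoint. So some vector $a$ satisfies $a\cdot\partial\mbf R<a\cdot z$ for all members of these two sets. Order $\mcl M_t$ by nondecreasing $a_v$, and take the vector $z$ above. Put $a_t=0$. For $e=(u,v)$, let $R_e=c_e$ if $a_u>a_v$, and $R_e=0$ otherwise. The sets $\mcl S_s=\{v\in\mcl M_t:a_v>s\}$ are final segments, so
\begin{align*}
a\cdot\partial\mbf R&=\sum_{e=(u,v)\in\mcl E_t}c_e\max\{a_u-a_v,0\}\\
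&\ge\int_0^\infty c(\Delta_t^+\mcl S_s)\,ds
\ge\int_0^\infty z(\mcl S_s)\,ds\ge a\cdot z.
\end{align*}
This is a contradiction.
\end{proof}

Thus the problem is feasible exactly when each client has such a flow. The flow must be allowed to depend on the client. In the example of Section~\ref{sec:intro}, the link $(m_1,m_3)$ has to carry flow $0$ for $t_1$ and flow $1$ for $t_2$.

\subsection{Optimal MM-Rates}

For weights $\alpha_e>0$, consider the linear program
\begin{align*}
&\min_{\mbf Z}\ \sum_{e\in\mcl E}\alpha_eZ_e\\
&\ \text{s.t.}\ \ 0\le Z_e\le c_e\ \text{ for every link }e,\\
&\qquad\ Z(\Delta^-A)\ge H(X_{\mcl M}\mid X_A)\ \text{ for every cut }A.
\end{align*}
Every achievable $\mbf R$ is feasible for it, by Theorem~\ref{th:main} with capacities $\mbf R$. Every feasible $\mbf Z$ dominates an achievable vector, by Theorem~\ref{th:main} with capacities $\mbf Z$. Hence its optimal solutions are exactly the achievable MM-rate vectors of least cost. For algorithms that compute optimal rates, see~\cite{MPEGR12,Ram07}. Our construction of the encoders is an existence proof, and we make no claim about its running time.

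\section{Conclusion}

We proved the cut condition for multicasting correlated memoryless sources over an acyclic network of noiseless links. The proof rests on one step. When a node $u$ that has received all its messages sends a random hash into a cut $A$, the new term of $A$ is on average at most the sum of the old terms of $A$ and $A\cup\{u\}$. Each link therefore costs at most one bit of potential. The cut condition makes the potential $o(n)$ at the start, and at the end the potential bounds the equivocation of every client.

\end{document}
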